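# Stabilising pulses in reaction-diffusion systems by pointwise noninvasive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a pulse of a reaction-diffusion system on the line can be stabilised by a control that depends only on the local concentrations and vanishes on the pulse. We treat symmetric stationary pulses of systems with analytic kinetics and a diagonally stable background state. Stabilisation is possible if and only if no eigenfunction with positive eigenvalue is everywhere tangent to the curve that the pulse traces in concentration space. The number of components, the positive diffusion coefficients and the number of unstable eigenvalues are arbitrary. If the criterion holds and the curve is not straight, such a control can also produce any flow on a closed manifold, up to a small error and a slowing of time, on an attracting invariant manifold near the pulse.

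> A pulse visits only a curve of concentrations, so the reaction rates can be changed away from this curve without changing the pulse. In a scalar equation this freedom is useless. We show that in systems, under the assumptions above, a single geometric obstruction decides whether it suffices for stabilisation. The proof uses thin layers of modified kinetics that act as dynamic controllers.

## I. Introduction

Stationary pulses are basic localised patterns of reaction-diffusion systems, and they are often unstable. For singularly perturbed two-component systems, their existence and spectra are understood in detail [1, 2]. Noninvasive control, in the spirit of Pyragas [3], aims to make such a pattern observable without altering it.

Veerman and Schneider [4] ask whether a given singular pulse can be stabilised by control terms $K[u,v]$, $L[u,v]$ that vanish on it. They study a toy model with the feedback $\ell(v-v_p(x))$ in one component. This succeeds in part of the parameter plane, and fails for every gain in another open part. Feedback of this kind uses a stored profile at a fixed position. Applied equally to all components, it would simply shift the spectrum.

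We study the question for controls that are plain functions of the local concentrations. They have no reference position, memory or nonlocal coupling, and the controlled system is again an autonomous, homogeneous reaction-diffusion system. Theorem 1 gives a necessary and sufficient condition for stabilising a symmetric pulse in this way, assuming analytic kinetics and a diagonally stable background. For analytic nonlinearities, the condition holds throughout the parameter plane of [4].

The condition resembles the Hautus test and the fixed modes of decentralised control [5]. Those theories allow controllers with internal states, which are not available here. Earlier work on controlling reaction-diffusion patterns uses, for example, delay [6] or Riccati-based feedback [7].

Theorem 2 shows that, unless the pulse traces a straight segment, the same condition allows essentially arbitrary dynamics near the pulse. The realisation of vector fields in parabolic equations was developed by Poláčik and coauthors, using nonlocal terms or higher-dimensional domains [8, 9]. Vakulenko [10] treats two-component systems with spatially dependent terms. On the line, complex pulse oscillations were seen numerically in [11], and chaotic interaction of pulses was proved for Ginzburg–Landau equations in [12]. The closest work to our Theorem 2 is [13], which obtains chaotic motion of a single front from a nilpotent singularity, in systems with at least four components. We also use a nilpotent singularity, but the pulse and the diffusion coefficients are prescribed, and two components suffice.

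Section II introduces the setting and Section III the obstruction. Section IV contains the results and an outline of the proof, and Section V some open questions. The full proofs are in the appendices.

## II. Model, patterns and control

### A. Model

We consider
$$U_t=DU_{xx}+F(U),\qquad x\in\mathbb R,\quad U\in\mathbb R^n,\quad n\ge2,\tag{1}$$
where $D$ is a positive diagonal matrix. We assume throughout:

**(H1)** $F(0)=0$, and $F$ is real analytic on an open set containing $0$ and the values of the pulse.

**(H2)** $F'(0)$ is diagonally stable: for some positive diagonal matrix $Q$, the symmetric part of $QF'(0)$ is negative definite.

Our main example is the class studied in [2, 4],
$$u_t=u_{xx}-\mu u+F_1(u)+\tfrac1\varepsilon F_2(u,v),\qquad v_t=\varepsilon^2v_{xx}-v+G(u,v),\tag{2}$$
with $\mu>0$, which we take with analytic $F_1=O(u^2)$ and $F_2,G=O(v^2)$. The toy model of [4] has $\mu=1$, $F_1=0$, $F_2=\frac13f(u)^2T_o(u)v^2$ and $G=f(u)v^2$.

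### B. Patterns

A *pulse* is a nonconstant, even, stationary solution $U_p$ of (1) that tends to $0$ as $|x|\to\infty$. By (H2), it decays exponentially. Its *trace* is
$$\Gamma=U_p(\mathbb R)\cup\{0\}.$$
We call $\Gamma$ *straight* if it lies on a line. The pulse may have several humps, and $\Gamma$ may intersect itself.

Uniqueness and reversibility for the stationary equation give $U_p''(0)\ne0$ and $U_p'(x)\neq0$ for $x\ne0$, since otherwise $U_p$ would be constant or periodic. Hence
$$U_p'=r\,e,$$
where $e$ is an even analytic unit vector, and $r$ is odd, analytic and positive for $x>0$.

### C. Control

A *pointwise control* is a map $K\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ with $K|_\Gamma=0$. Every translate of $U_p$ solves the controlled system
$$U_t=DU_{xx}+F(U)+K(U).\tag{3}$$

## III. Pulse stability and tangent eigenfunctions

Put $M=D^{-1}$ and $V=MF'(U_p)$. After the rescaling $U\mapsto(QD)^{1/2}U$, we may assume that $V_\infty=MF'(0)$ has negative definite symmetric part.

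The eigenvalue problem for (3) is
$$\Phi''+(V+B)\Phi=\lambda M\Phi,\qquad B=MK'(U_p).\tag{4}$$
Differentiating $K(U_p)=0$ gives $Be=0$. We call any even real matrix function or measure with $Be=0$ a *gain*. For every gain, $U_p'$ is an eigenfunction with eigenvalue zero.

Let $\mathbb H=\{\operatorname{Re}\lambda\ge0\}$. The pulse is *stable* if its only spectrum in $\mathbb H$ is an isolated, algebraically simple eigenvalue at zero. This implies nonlinear exponential stability in $H^1$ with asymptotic phase [14].

An eigenfunction is *tangent* if it has the form $a(x)e(x)$ with $a$ scalar. Every gain annihilates such a function, so no pointwise control can move its eigenvalue. The following condition is therefore necessary for stabilisation.

**(T)** The uncontrolled pulse has no tangent eigenfunction with positive eigenvalue.

Substitute $\Phi=ae$ in (4), and use that $re$ is a solution for $\lambda=0$. The component along $e$ is
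$$a''+qa=\lambda ma,\qquad m=e\cdot Me,\quad q=e\cdot Ve-|e'|^2.\tag{5}$$
The normal component is $\mathbf S[a]=0$, where
$$\mathbf S[a]=2\Big(a'-\frac{r'}ra\Big)e'-\lambda a\,(Me-me).\tag{6}$$
Problem (5) is self-adjoint. It has exactly one positive eigenvalue, because $r$ has exactly one zero. Thus (T) fails precisely when the ground state of (5) also satisfies $\mathbf S[a]\equiv0$.

This can happen for a curved trace. The system
$$u_t=5(u_{xx}-u+2u^3),\qquad v_t=3(v_{xx}-4v+6v^2)$$
has the pulse $(\operatorname{sech}x,\operatorname{sech}^2x)$, and $U_p'/\sinh x$ is a tangent eigenfunction with eigenvalue $15$.

## IV. Pulse stabilisation through pointwise feedback control

**Theorem 1.** *Assume (H1) and (H2). A pulse of (1) can be stabilised by a pointwise control if and only if it satisfies (T).*

**Theorem 2.** *Assume (H1), (H2) and (T), and suppose that $\Gamma$ is not straight. Let $X$ be a smooth vector field on a closed manifold $\mathcal M$ of positive dimension, and let $l\ge1$ and $\epsilon_0>0$. Then there are a pointwise control, a number $\sigma>0$, a vector field $\tilde X$ with $\|\tilde X-X\|_{C^l}<\epsilon_0$, and a $C^l$ embedding $\iota:\mathcal M\to H^1$ with the following properties.*

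1. *The set $\iota(\mathcal M)$ consists of even functions within distance $\epsilon_0$ of $U_p$.*
2. *The map $\iota$ sends solutions of $\dot\xi=\sigma\tilde X(\xi)$ to solutions of (3).*
3. *Every solution of (3) starting sufficiently close to $\iota(\mathcal M)$ converges exponentially to a spatial translate of $\iota(\mathcal M)$.*

*These properties persist, with perturbed $\iota$ and $\tilde X$, under changes of $F+K$ that vanish at $0$ and are small in $C^L$ on a neighbourhood of $\Gamma$, for some finite $L$.*

In particular, one obtains every type of dynamics that survives small perturbations of a vector field, such as hyperbolic and Lorenz attractors.

**Corollary 3.** *In (2), let $\varepsilon<\min(\mu^{1/2},\mu^{-1/2})$. Suppose that a pulse has tails $u_p\sim c_1e^{-\sqrt\mu|x|}$ and $v_p\sim c_2e^{-|x|/\varepsilon}$ with $c_1c_2\neq0$. Then it can be stabilised by a pointwise control, and Theorem 2 applies to it.*

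The singular pulses of [4] have these tails. For analytic $f$ and $T_o$, the corollary thus includes the region where the feedback of [4] fails.

*Proof.* The decay rates differ, so $\Gamma$ is not straight. Suppose that $\phi U_p'$ is an eigenfunction with $\lambda>0$. For large $x$,
$$\lambda\phi=\phi''+2\phi'\,u_p''/u_p',\qquad \varepsilon^{-2}\lambda\phi=\phi''+2\phi'\,v_p''/v_p'.$$
By (2), the two quotients tend to $-\sqrt\mu$ and $-1/\varepsilon$. Subtracting the equations gives
$$\frac{\phi'}\phi\to-\omega,\qquad \omega=\frac{\lambda(\varepsilon^{-2}-1)}{2(\varepsilon^{-1}-\sqrt\mu)}.$$
By the first equation, $(\phi'/\phi)'$ has a limit, which must be zero. Hence $\lambda=\omega^2+2\omega\sqrt\mu$. But $\varepsilon<\sqrt\mu$ gives $2\omega\sqrt\mu>\lambda$, a contradiction. ∎

**Corollary 4.** *Let $D=I$. Under (H1) and (H2), a pulse can be stabilised by a pointwise control if and only if its trace is not straight. Moreover, for every $X$, $l$ and $\epsilon_0$ as in Theorem 2, some two-component system with $D=I$ and polynomial kinetics has an invariant manifold with properties 2 and 3.*

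*Proof.* Here $\mathbf S[a]=2r(a/r)'e'$. If $e'\equiv0$, the ground state of (5) violates (T). Otherwise $\mathbf S[a]\equiv0$ forces $a$ to be a multiple of $r$, so (T) holds. For the last claim, apply Theorem 2 to $F=(u^2-u,\,4v^2-4v)$ and $U_p=\frac32(\operatorname{sech}^2\frac x2,\operatorname{sech}^2x)$. Then approximate $F+K$ by a polynomial vanishing at $0$. ∎

*Remark.* The control may act on all components, and in Corollary 3 it depends on $\varepsilon$. Its design uses the pulse and its linearisation, and its derivatives are large. The dynamics in Theorem 2 is slow and of small amplitude.

The proof of Theorem 1 starts by strongly damping the normal components of $\Phi$, which reduces (4) to (5). We then release one normal component on a few very short intervals, called wells. Each well carries one mode with bounded growth rate. This mode is driven by $\mathbf S[a]$ and acts back on $a$ as a point source, so a cluster of wells is a dynamic controller with a rational transfer function. As in [15], the controller may itself be unstable.

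A pointwise control acts identically at $x$ and $-x$. The same controller must therefore stabilise both the even and the odd problem. We use one cluster to remove the obstruction to doing so, which is where (T) enters, and a second cluster to stabilise. The same construction can create a Jordan block of any size at zero, which leads to Theorem 2.

## V. Conclusion and outlook

Under (H1) and (H2), a tangent unstable eigenfunction is the only obstruction to stabilising a symmetric pulse by changing the kinetics away from its trace. No scale separation is needed.

Three questions remain open. First, one would like to replace (H2) by spectral stability of the background. Second, we do not know the sharp criterion for pointwise controls acting on a single equation. Third, our proof gives no useful bound on the gains or on the basin of attraction.

## Appendix A: Proof of Theorem 1

### 1. From gains to controls

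Let $\Omega$ be the set of $x>0$ such that $U_p(x)\ne0$ and $U_p(x)\neq U_p(x')$ for every other $x'\ge0$. A gain is *admissible* if it is smooth and compactly supported in $\Omega\cup(-\Omega)$.

**Lemma 5.** *The set $\Omega$ is open and has countable complement in $(0,\infty)$. Every admissible gain comes from a pointwise control.*

*Proof.* Openness follows from local injectivity of $U_p$ on $(0,\infty)$ and compactness of $[0,\infty]$. If $\Gamma$ is straight, then $\Omega=(0,\infty)$.

Otherwise the curvature has isolated zeros. Suppose that a pair $0<x<x'$ with $U_p(x)=U_p(x')$ is not isolated among such pairs. Then two analytic arcs of $\Gamma$ coincide, and we may move the pair to a point of nonzero curvature. The normal part of $U_p''=-MF(U_p)$ is $|U_p'|^2$ times the curvature vector. Hence $U_p'(x)=\pm U_p'(x')$, and $U_p$ is periodic, a contradiction. So these pairs are countable. The points where $U_p$ equals $0$ or $U_p(0)$ are isolated as well.

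Near the image of a compact subset of $\Omega$, use tubular coordinates $U=U_p(s)+\mathbf n$ with $\mathbf n\perp e(s)$. A thin enough tube meets $\Gamma$ only in $\mathbf n=0$. Put $K(U)=DB(s)\mathbf n$, and cut off in $\mathbf n$. ∎

### 2. Tuned families

All eigenvalue problems below are real, split into even and odd parts, and have an odd eigenvalue at zero. Suppose that such a problem depends analytically on $\vartheta\in\mathbb R^N$. We call it *$N$-tuned at $\vartheta_0$* if:

- at $\vartheta_0$, its only eigenvalue in $\mathbb H$ is zero, with odd multiplicity $1$ and even multiplicity $N$;
- the map $\vartheta\mapsto\chi_\vartheta$ is a local diffeomorphism, where $\chi_\vartheta$ is the monic polynomial whose roots are the $N$ even eigenvalues near zero.

For $N=0$ this is the eigenvalue condition for stability. Larger $N$ is needed only for Theorem 2.

We use the following *persistence principle*. Let a sequence of problems be given by holomorphic families of matrices, or of compact perturbations of the identity. Suppose that they converge in norm to an $N$-tuned problem, locally uniformly for complex $(\lambda,\vartheta)$ near $\mathbb H\times\{\vartheta_0\}$. Suppose also that their eigenvalues in $\mathbb H$ are uniformly bounded for real $\vartheta$. Then they are eventually $N$-tuned at points tending to $\vartheta_0$.

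Indeed, the Rouché and logarithmic residue theorems for such families [16] preserve the eigenvalue counts and give convergence of the holomorphic maps $\vartheta\mapsto\chi_\vartheta$. The inverse function theorem then applies. The single odd eigenvalue stays at zero.

**Proposition 6.** *Assume (T). There is an $N$-tuned family of admissible gains for $N=0$. If $\Gamma$ is not straight, there is also one for every $N\geq2$.*

We record some standard facts about (5). Let $a_e$ and $a_o$ be its solutions with Cauchy data $(1,0)$ and $(0,1)$ at zero; a bullet stands for either index. The coefficient $q$ is bounded above, and is at most a negative constant near infinity. Since $r>0$ on $(0,\infty)$, the Dirichlet problem on $(x,\infty)$ has negative spectrum for each $x>0$. So there is a solution $a_\infty$ that decays at $+\infty$, is holomorphic in $\lambda$ near $\mathbb H$, equals $r$ at $\lambda=0$, and has no zeros for $x>0$ and $\lambda\in\mathbb H$. As $\lambda\to\infty$ in $\mathbb H$, the Liouville–Green approximation gives
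$$a_\bullet'/a_\bullet=\sqrt{m\lambda}+O(1),\qquad a_\infty'/a_\infty=-\sqrt{m\lambda}+O(1),\tag{A1}$$
locally uniformly in $x>0$. Finally, for small $x>0$ the Dirichlet problem on $(-x,x)$ has negative spectrum. Hence $a_\bullet(x;\lambda)$ is nonzero on $\mathbb H$ and positive for $\lambda\ge0$.

### 3. Thin wells and the Evans function

Fix a point $x_*>0$ and a smooth unit field $\nu\perp e$ near it. A *cluster* consists of $J$ adjacent intervals of length $h$, called *wells*, starting at $x_*$. We use one or two clusters, together with their mirror images.

Let $\mathcal H_h\subset H^1$ consist of the functions that equal $ae$ off the wells and $ae+\eta\nu$ on them. The *constrained problem* is the weak form of (4), with solutions and test functions in $\mathcal H_h$. Off the wells it is (5). On the wells, with gain $b(x)\nu^T$, it reads
$$
\begin{aligned}
w'+qa+k\eta&=\lambda(ma+m_{12}\eta),\qquad w=a'-\beta\eta,\\
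\eta''+\ell\eta+S[a]&=\lambda m_{22}\eta.
\end{aligned}\tag{A2}
$$
Here $\beta=2e'\cdot\nu$, $m_{12}=\nu\cdot Me$, $m_{22}=\nu\cdot M\nu$, and
$$S[a]=\nu\cdot\mathbf S[a]=\beta a'+(\gamma-\lambda m_{12})a,\qquad\gamma=-\beta r'/r.$$

The components $b\cdot e$ and $b\cdot\nu$ enter $k$ and $\ell$ additively. We may therefore prescribe, on the $j$th well,
$$k=k_j/h,\qquad \ell=\pi^2/h^2+\ell_j.$$
At the node between wells $j$ and $j+1$ we put the point gain $-(h^3\tau_j)^{-1}\nu\nu^T\delta$, with $\tau_j>0$. We also allow $\tau_j=0$, meaning that the condition $\eta=0$ at this node is added to the definition of $\mathcal H_h$. Thus $a$, $w$ and $\eta$ are continuous, and $\eta=h^3\tau_j[\eta']$ at the nodes, with $\tau_0=\tau_J=0$.

The *limit problem* is (5) with the following transmission condition at each $x_*$. The function $a$ is continuous, and its one-sided derivatives $w_0$ and $w_J$ are related by
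$$
\begin{aligned}
(\lambda-p_j)y_j&=S_{j-1}+t_{j-1}y_{j-1}+t_jy_{j+1},\\
w_j&=w_{j-1}+c_jy_j,\qquad S_j=\beta w_j+(\gamma-\lambda m_{12})a.
\end{aligned}\tag{A3}
$$
The coefficients are evaluated at $x_*$, and $t_0=t_J=0$. Matching $a_\bullet$ through the clusters to $a_\infty$, with the $y_j$ kept as unknowns, gives a finite linear system. Its determinant is the Evans function $E_\bullet(\lambda)$. The eigenvalues of the limit problem are the zeros of $E_e$ and $E_o$, counted with their orders.

**Lemma 7.** *Suppose that the limit problem is $N$-tuned, with real $p_j,c_j$ analytic in $\vartheta$ and fixed $t_j\ge0$. Then $k_j,\ell_j,\tau_j$ can be chosen so that the constrained problem is $N$-tuned for small $h$.*

*Proof.* **Convergence.** Let $s\in[0,1]$ be the rescaled coordinate on well $j$, and put $\hat S=\beta w+(\gamma-\lambda m_{12})a$. For bounded $\lambda$, (A2) becomes
$$a_s=O(h),\qquad w_s=-k_j\eta+O(h),\qquad \eta_{ss}+\pi^2\eta=h^2\big[(\lambda m_{22}-\ell_j-\beta^2)\eta-\hat S\big].$$
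Multiplying the last equation by $\sin\pi s$ and integrating gives
$$\pi\,\frac{\eta(0)+\eta(1)}{h^2}=\int_0^1\big[(\lambda m_{22}-\ell_j-\beta^2)\eta-\hat S\big]\sin\pi s\,ds.\tag{A4}$$
Use $(a,w,h^{-2}\eta,\eta_s)$ as Cauchy data at the ends of the wells. By (A4), the transfer matrix of a well extends continuously to $h=0$. The node conditions read $h^{-2}\eta=\tau_j[\eta_s]$. So the matching matrix of the constrained problem converges, locally uniformly in $(\lambda,\vartheta)$.

At $h=0$, write $\eta=\frac4{\pi m_{22}}y_j\sin\pi s$. Then $\int_0^1\hat S\sin\pi s\,ds=(S_{j-1}+S_j)/\pi$. Eliminating the node values of $h^{-2}\eta$ gives (A3), with
$$c_j=-\frac{8k_j}{\pi^2m_{22}},\qquad t_j=\frac{2\pi^2\tau_j}{m_{22}},\qquad p_j=\frac{\ell_j+\beta^2}{m_{22}}+\frac{\beta c_j}2+t_{j-1}+t_j.$$
These relations determine $k_j,\tau_j,\ell_j$. The matching determinants then converge to nonzero constant multiples of $E_\bullet$.

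For $h>0$, the order of a zero $\lambda_*$ of the determinant is the algebraic multiplicity. Indeed, the differential equation and the matching system have the same solutions modulo every power of $\lambda-\lambda_*$.

**A uniform bound.** Let $\Phi$ be an eigenfunction with $\lambda\in\mathbb H$ and $|\lambda|$ large. Unmarked norms are $L^2$ norms, and all constants are independent of $h$.

On an interval of length $h$, the Robin problem with coefficients at least $ch^{-3}$ has lowest eigenvalue $\pi^2h^{-2}-O(1)$. Splitting each point gain between its two wells therefore gives
$$\int\big(|\eta'|^2-\ell|\eta|^2\big)+\sum_{\tau_j>0}\frac{|\eta(\text{node }j)|^2}{h^3\tau_j}\ge-C\|\eta\|^2.\tag{A5}$$
Put $Y=h^{-1/2}\|\eta\|$, and let $W$ be the supremum of $|w|$ on the wells. Test the second equation of (A2) with $\bar\eta$, and integrate the first over a fixed bounded interval containing the wells. This gives, respectively,
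$$Y\le C\big(\|a\|_\infty+W/|\lambda|\big),\qquad W\le C\big(\|a'\|+|\lambda|\|\Phi\|+Y\big).$$
Let $\mathcal N^2=|\lambda|\|\Phi\|^2+\|a'\|^2$. Then $\|a\|_\infty\le C|\lambda|^{-1/4}\mathcal N$, so $Y\le C|\lambda|^{-1/4}\mathcal N$ too. Testing the whole system with $\bar\Phi$ and using (A5), we find
$$\mathcal N^2\le C\big(\|\Phi\|^2+\|a'\|\|\Phi\|+Y\|a\|_\infty\big)\le C|\lambda|^{-1/2}\mathcal N^2.$$
Hence $|\lambda|$ is bounded, and the persistence principle applies. ∎

### 4. Choosing the wells

Suppose that $\beta(x_*)\ne0$, and put $\hat c_j=\beta c_j$. Then (A3) has the form
$$\lambda y=\mathcal Jy+S_0\mathbf 1,\qquad S_J=S_0+\hat c\cdot y.$$
Eliminating $y$ gives
$$A^+S_J=A^-S_0,\qquad A^+=\det(\lambda-\mathcal J),\quad A^-=\det(\lambda-\mathcal J+\mathbf 1\hat c^T),$$
and contributes the factor $A^+$ to the matching determinant. Joining two clusters at a node with $t=0$ multiplies their pairs $(A^-,A^+)$.

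**Lemma 8.** *Let $\beta(x_*)\neq0$. Any two real monic polynomials of equal degree are the pair of a cluster, after multiplication by a common factor with negative roots. If the first polynomial has simple roots, the parameters can be chosen locally analytic in its coefficients, with the $t_j$ fixed.*

*Proof.* One well gives $(\lambda-p+\hat c,\ \lambda-p)$, which is an arbitrary pair of real linear factors. Two wells give
$$
\begin{aligned}
A^-&=(\lambda-p_1+\hat c_1)(\lambda-p_2+\hat c_2)-t(t-\hat c_2),\\
A^+&=(\lambda-p_1)(\lambda-p_2)-t(t+\hat c_1).
\end{aligned}
$$
To obtain $A^-=(\lambda-\alpha)^2+\omega^2$, take $s>\alpha$ and
$$p_1-\hat c_1=\alpha+s,\qquad p_2-\hat c_2=\alpha-s,\qquad\hat c_2=t+(\omega^2+s^2)/t.$$
For large $t$ we have $p_2-t<0$. As $\hat c_1\to-\infty$, the roots of $A^+$ tend to $p_2-t$ and $-\infty$, so they become simple and negative. The substitution
$$(p_1,p_2,\hat c_1,\hat c_2)\mapsto(p_2-\hat c_2,\ p_1-\hat c_1,\ -\hat c_2,\ -\hat c_1)$$
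interchanges $A^-$ and $A^+$.

Thus each irreducible quadratic factor of either polynomial can be realised together with a companion having negative roots. Take the product of the companions as the common factor. The remaining factors are real and linear, and can be paired in single wells. Simple roots depend analytically on the coefficients, which gives the last claim. ∎

Call $(P,Q)$ a *proper pair* if:

- $P$ and $Q$ are holomorphic near $\mathbb H$ and real on the real axis;
- they have no common zero in $\mathbb H$;
- $P\neq0$ for large $|\lambda|$, and $Q/(\lambda P)\to0$ as $\lambda\to\infty$ in $\mathbb H$.

Below, $\mathsf a$ and $\mathsf b$ denote real polynomials with $\mathsf a$ monic and $\deg\mathsf b<\deg\mathsf a$. The next lemma adapts the classical reduction of simultaneous stabilisation to strong stabilisation [17].

**Lemma 9.** *(I) For a proper pair, some $\mathsf aP+\mathsf bQ$ has no zeros in $\mathbb H$.*

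*(II) Let $(P_1,Q_1)$ and $(P_2,Q_2)$ be proper pairs, and put $\Delta=P_1Q_2-P_2Q_1$. Suppose that $\Delta(0)\ne0$, that $P_1/P_2>0$ for large real $\lambda$, and that $(P_1,Q_1)$ is a positive multiple of $(P_2,Q_2)$ at every positive zero of $\Delta$. Then for each $N\geq0$ there are $\mathsf a,\mathsf b$ such that*
$$\lambda^{-N}(\mathsf aP_1+\mathsf bQ_1)\qquad\text{and}\qquad\mathsf aP_2+\mathsf bQ_2$$
*are holomorphic and have no zeros in $\mathbb H$.*

*In both parts, $\deg\mathsf a$ can be taken arbitrarily large.*

*Proof.* Let $\mathcal A$ be the algebra of functions that are continuous on $\mathbb H\cup\{\infty\}$, holomorphic inside, and real on the real axis. Real polynomials in $\zeta=\lambda/(\lambda+1)$ are dense in $\mathcal A$. Two elements without common zero generate $\mathcal A$ as an ideal. We also use [18, Theorem 1.2]: if $f,g\in\mathcal A$ have no common zero, and $f$ has the same sign at all zeros of $g$ in $[0,\infty]$, then $f+yg$ is invertible for some $y\in\mathcal A$.

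We first normalise each proper pair. Let $p$ be the monic polynomial whose roots are the zeros of $P$ in $\mathbb H$. Divide the pair by the zero-free function $P(\lambda+1)^{\deg p}/p$, and divide $Q$ by a further factor $\lambda+1$. Now $P,Q\in\mathcal A$, with values $1$ and $0$ at infinity. The sign hypotheses in (II) are preserved, because the ratio of the two normalising functions is positive on $[0,\infty)$.

It suffices to solve the normalised problems with polynomials in $\zeta$ in place of $\mathsf a,\mathsf b$, with $\zeta^{-N}$ in place of $\lambda^{-N}$, and with invertible results in $\mathcal A$. Multiplying by a constant and a high power of $\lambda+1$ then gives polynomials of the required form.

**(I)** Solve $\mathsf aP+\mathsf bQ=1$ in $\mathcal A$ and approximate.

**(II)** Since $\Delta(0)\neq0$, there are real polynomials $\mathsf a_0,\mathsf b_0$ in $\zeta$ with
$$\mathsf a_0P_1+\mathsf b_0Q_1=O(\zeta^N),\qquad\mathsf a_0P_2+\mathsf b_0Q_2=1+O(\zeta^N).$$
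Choose $\mathsf a_1,\mathsf b_1\in\mathcal A$ so that $(\mathsf a,\mathsf b)=(\mathsf a_0,\mathsf b_0)+\zeta^N(\mathsf a_1,\mathsf b_1)$ satisfies $\mathsf aP_2+\mathsf bQ_2=1$. Put $f=\zeta^{-N}(\mathsf aP_1+\mathsf bQ_1)\in\mathcal A$.

At a finite zero of $\Delta$ we have $(P_1,Q_1)=c(P_2,Q_2)$ with $c\ne0$, so $f=c\zeta^{-N}\neq0$. This value is positive at real zeros, and $f(\infty)=1$. Hence some $f+y\Delta$ is invertible. Adding $y(Q_2,-P_2)$ to $(\mathsf a_1,\mathsf b_1)$ replaces $f$ by $f+y\Delta$ and preserves $\mathsf aP_2+\mathsf bQ_2=1$. Finally, approximate $\mathsf a_1$ and $\mathsf b_1$ by polynomials in $\zeta$. ∎

For a proper pair, $\mathsf aP+\mathsf bQ\sim\lambda^{\deg\mathsf a}P$ at infinity. So small changes in the lower coefficients of $\mathsf a$ bring in no zeros from infinity.

**Lemma 10.** *Under the hypotheses of Proposition 6, there is an $N$-tuned limit problem.*

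*Proof.* **1. Straight traces.** Here $N=0$ and $\beta=\gamma=0$. By (T) and (6), $Me\ne me$, so we can choose $\nu$ with $m_{12}\ne0$. Put one well with $p_1=1$ at a small $x_1>0$. Up to zero-free factors,
$$E_\bullet=(\lambda-1)W_\bullet+c\lambda,\qquad W_\bullet=\Big(\frac{a_\bullet'}{a_\bullet}-\frac{a_\infty'}{a_\infty}\Big)(x_1),$$
where $c=-c_1m_{12}$ is arbitrary. We have $W_o(0)=0$. Also $W_e(0)<0$, because $r'/r\to+\infty$ as $x_1\to0$. Now
$$\frac{E_\bullet}\lambda=c-\frac{W_\bullet(0)}\lambda+\Big[W_\bullet-\frac{W_\bullet-W_\bullet(0)}\lambda\Big].$$
By (A1), the real part of the bracket is bounded below on $\mathbb H$. For large $c$, therefore, $E_\bullet/\lambda$ has positive real part. Since $E_e(0)\neq0$, the problem is $0$-tuned.

From now on $\Gamma$ is not straight, so the zeros of $e'$ are isolated.

**2. For each $\lambda\in\mathbb H$, the function $x\mapsto\lambda^{-1}\mathbf S[a_\infty](x;\lambda)$ is not identically zero.** This function is analytic in $x\in\mathbb R$. It is defined at $\lambda=0$ because $\mathbf S[r]=0$ there. Suppose that it vanishes identically.

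If $\lambda\ne0$, take the inner product of (6) with $e'$. Where $e'\neq0$, we get
$$a_\infty'=\Big(\frac{r'}r+\lambda\frac{e'\cdot Me}{2|e'|^2}\Big)a_\infty.$$
The coefficient is odd. So $a_\infty(-x)$ and $a_\infty(x)$ are proportional on an interval, and hence everywhere. Then $a_\infty e$ is a tangent eigenfunction. Since (5) is self-adjoint, $\lambda>0$, contrary to (T).

If $\lambda=0$, put $\dot a=\partial_\lambda a_\infty|_{\lambda=0}$. Then
$$2(\dot a'r-\dot ar')|e'|^2=r^2\,e'\cdot Me.$$
By (5), $\dot a'r-\dot ar'=-\int_x^\infty mr^2<0$. So the left side is nonpositive and not identically zero, whereas the right side is odd. This is again a contradiction.

**3. The outer cluster.** Choose a small $x_1>0$ and a normal field there with $\beta(x_1)\ne0$. By (A1), the function $P=\lambda^{-1}S[a_\infty](x_1)$ has finitely many zeros in $\mathbb H$. By step 2, we can choose $x_2>x_1$ and a normal field there such that $\beta(x_2)\ne0$ and $\lambda^{-1}S[a_\infty](x_2)\ne0$ at all these zeros.

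Put a cluster with pair $(A_2^-,A_2^+)$ at $x_2$. Let $\varphi$ solve (5) with $\varphi(x_2)=0$ and $S[\varphi](x_2)=1$. The solution $A_2^-a_\infty$ continues to the left of $x_2$ as
$$a_+=A_2^-a_\infty+(A_2^+-A_2^-)\,S[a_\infty](x_2)\,\varphi.$$
Therefore
$$\lambda^{-1}S[a_+](x_1)=A_2^-P+(A_2^+-A_2^-)Q,\qquad Q=\lambda^{-1}S[a_\infty](x_2)\,S[\varphi](x_1).\tag{A6}$$

The solutions $\varphi$ and $a_\infty$ are independent, so the nonzero functional $S[\,\cdot\,](x_1)$ cannot annihilate both. Hence $Q\ne0$ at the zeros of $P$. The Liouville–Green approximation gives
$$\frac{\varphi'}\varphi(x_1)\sim-\sqrt{m\lambda},\qquad\frac{\varphi(x_1)a_\infty(x_2)}{a_\infty(x_1)}=O(|\lambda|^{-1/2}).$$
Thus $Q/P=O(|\lambda|^{1/2})$, and $(P,Q)$ is proper.

By Lemma 9(I), we can choose $A_2^\pm$ so that (A6) has no zeros in $\mathbb H$. A small perturbation ensures $A_2^-(0)\neq0$, so that $a_+(x_1;0)\ne0$. The same estimates show that $(a_+'/a_+)(x_1)\sim-\sqrt{m\lambda}$.

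**4. The inner cluster.** Put a cluster with pair $(A_1^-,A_1^+)$ at $x_1$, and evaluate all functions at $x_1$. Up to zero-free factors, including the common factors from Lemma 8,
$$E_\bullet=A_1^-S[a_\bullet]a_+-A_1^+a_\bullet S[a_+]=\mathsf aP_\bullet+\mathsf bQ_\bullet.\tag{A7}$$
Here $\mathsf a=A_1^-$, $\mathsf b=A_1^+-A_1^-$, and
$$P_\bullet=\beta(a_\bullet'a_+-a_\bullet a_+'),\qquad Q_\bullet=-a_\bullet S[a_+].$$

We apply Lemma 9(II) to $(P_1,Q_1)=(P_e,Q_e)$ and $(P_2,Q_2)=\lambda^{-1}(P_o,Q_o)$. By step 3, $Q_2$ has no zeros in $\mathbb H$. The function $Q_1=\lambda(a_e/a_o)Q_2$ vanishes only at zero. There $P_1=S[a_e]a_+\neq0$, because $a_e$ and $r$ are independent. By (A1), $Q_i/P_i=O(|\lambda|^{1/2})$. So both pairs are proper.

A direct calculation gives $\Delta=\beta a_+\lambda^{-1}S[a_+]$, so $\Delta(0)\ne0$. At a positive zero of $\Delta$, the ratio of the pairs is $\lambda a_e/a_o>0$. At infinity, $P_1/P_2\sim\lambda a_e/a_o$. The lemma now gives $A_1^\pm$, of degree greater than $N$, such that $E_e/\lambda^N$ and $E_o/\lambda$ are holomorphic and zero-free in $\mathbb H$. With Lemma 8, this settles the case $N=0$.

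**5. Unfolding for $N\ge2$.** Equation (A7) and $E_e(0)=0$ give $A_1^-(0)=0$. Then $A_1^+(0)\ne0$, because $E_o$ has a simple zero. Since $E_e'(0)=0$, the zero of $A_1^-$ at the origin is simple.

Adding a small generic multiple of $\lambda^N$ to $A_1^-$ makes all its roots simple and preserves the conclusion of step 4. Now add $\sum_{j<N}\vartheta_j\lambda^j$ to $A_1^-$. Since $S[a_e]a_+\ne0$ at zero, the map from $\vartheta$ to the first $N$ Taylor coefficients of $E_e$ is a local diffeomorphism. Hence so is $\vartheta\mapsto\chi_\vartheta$. Lemma 8 realises this family analytically. ∎

### 5. Finishing the proof of Theorem 1

*Proof of Proposition 6.* By Lemmas 7 and 10, fix $h$ such that the constrained problem, with gain $B_\vartheta$, is $N$-tuned. We must remove the constraint and smooth the gain.

**Removing the constraint.** Let $\Pi(x)$ be the orthogonal projection onto $e^\perp$ off the wells, and onto $\{e,\nu\}^\perp$ on them. Define
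$$\mathfrak p_\kappa[\Phi]=\kappa\int_{-\kappa}^\kappa|\Pi\Phi|^2dx+\kappa\sum|\nu\cdot\Phi|^2,$$
where the sum runs over the nodes with $\tau_j=0$. The form $-\mathfrak p_\kappa$ is that of a gain. By (H2), the form
$$\int\big(|\Phi'|^2+(\lambda M-V_\infty)\Phi\cdot\bar\Phi\big)dx+\mathfrak p_\kappa[\Phi]$$
is coercive on $H^1$, uniformly in $\kappa$, for $\lambda$ near $\mathbb H$. Let $\mathcal R_\kappa(\lambda):H^{-1}\to H^1$ be its solution operator. Let $\mathcal R_\infty(\lambda)$ be the solution operator of its restriction to $\mathcal H_h$.

For $f\in H^{-1}$, the functions $\mathcal R_\kappa f$ and their penalties are bounded. Every weak limit lies in $\mathcal H_h$ and solves the restricted equation, so it equals $\mathcal R_\infty f$. Testing with $\mathcal R_\kappa f-\mathcal R_\infty f$ shows that the convergence is strong.

Multiplication by $T=V-V_\infty+B_\vartheta$ is compact from $H^1$ to $H^{-1}$. Hence $I-\mathcal R_\kappa T\to I-\mathcal R_\infty T$ in norm, and the convergence is locally uniform by Vitali's theorem. These families describe the penalised and the constrained problem, with multiplicities. The eigenvalues in $\mathbb H$ are uniformly bounded, because the penalty is nonnegative and
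$$\Big|\int B_\vartheta\Phi\cdot\bar\Phi\Big|\le C\|\Phi\|_\infty^2\le C\|\Phi\|\|\Phi'\|.$$
By persistence, the penalised problem is $N$-tuned for some finite $\kappa$.

**Smoothing.** The total gain is now a finite combination of fixed gains, with coefficients analytic in $\vartheta$. Each fixed gain is bounded with compact support, or is a pair of point masses. By Lemma 5, we can approximate each of them by smooth even matrices supported in $\Omega\cup(-\Omega)$, and multiply on the right by $I-ee^T$. The resulting gains are admissible, have bounded mass, and converge as operators from $H^1$ to $H^{-1}$. Persistence applies once more. ∎

*Proof of Theorem 1.* Necessity was shown in Section III. For sufficiency, combine Proposition 6 for $N=0$ with Lemma 5. The gain has compact support, so by (H2) the essential spectrum lies strictly to the left of the imaginary axis. ∎

## Appendix B: Proof of Theorem 2

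We use Fenichel's theorems [19]. A compact invariant manifold without boundary, whose normal contraction rate exceeds $L$ times its tangential rates, persists as an attracting $C^L$ manifold under $C^L$-small perturbations, and moves little in $C^L$. Likewise, a normally attracting critical manifold of a slow-fast system persists over compact sets. We fix $L$ much larger than $l$, to absorb the finitely many losses of derivatives below.

### 1. Reduction to a scalar equation

**Lemma 11.** *Let $k=2\dim\mathcal M+1$. There is a polynomial $P$ without constant or linear terms such that, for every $N>k$ and all sufficiently large $\omega$, the equation*
$$(1+\omega^{-1}\partial_t)^{N-k}y^{(k)}=P(y,y',\dots,y^{(k-1)})\tag{B1}$$
*has a persistent attracting invariant copy of $\mathcal M$, carrying a vector field within $\epsilon_0/2$ of $X$ in $C^l$.*

*Proof.* By Takens' theorem [20, Theorem 3], after a small perturbation of $X$ there is a smooth function $\psi$ such that $(\psi,X\psi,\dots,X^{k-1}\psi)$ embeds $\mathcal M$ in $\mathbb R^k$. Adding a constant to $\psi$, we keep the image away from $0$. Extend $X^k\psi$ from the image to a smooth function $f$ on $\mathbb R^k$. The image is then invariant for $y^{(k)}=f$ and carries $X$.

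We make it attracting by the classical Gramian feedback. The linearisation of $y^{(k)}=f+u$ along any orbit is controllable on every time interval. So is its quotient $\dot\xi=A(t)\xi+b(t)u$ on the normal bundle. Let $\Xi$ be the propagator of this quotient, and put
$$W(t)=\int_t^{t+1}e^{-2\kappa(s-t)}\,\Xi(t,s)b(s)b(s)^T\Xi(t,s)^T\,ds.$$
This is positive definite and depends smoothly on the base point in $\mathcal M$. It satisfies
$$\dot W\ge AW+WA^T+2\kappa W-bb^T.$$
With $u=-\frac12b^TW^{-1}\xi$, the quantity $\xi^TW^{-1}\xi$ therefore decays at rate at least $2\kappa$. Add to $f$ a function that vanishes on the manifold and has this feedback as its normal derivative. For large $\kappa$, the manifold becomes attracting and persistent.

Now approximate $f$ near the manifold by a polynomial $P$ vanishing to second order at $0$. For large $\omega$, (B1) has an attracting slow manifold whose reduced equation is $y^{(k)}=P$. Fenichel's theorems finish the proof. ∎

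Fix such a $P$, let $d=\deg P$, and fix
$$N>2d(k-1).\tag{B2}$$
Then fix a suitable $\omega$.

### 2. Producing the nonlinear terms

Take an $N$-tuned family from Proposition 6. At $\vartheta_0$, the even zero eigenvalue has a single Jordan block; otherwise $\vartheta\mapsto\chi_\vartheta(0)$ would have zero differential there.

We use the pairing $\langle\Psi,\Phi\rangle=\int\Psi\cdot M\Phi$. The adjoint problem is then (4) with $V+B$ transposed. Choose a basis $\Phi_j$ of the even spectral subspace near zero and an adjoint dual basis $\Psi_j$, both smooth in $\vartheta$. We can arrange that the coordinates $z_j=\langle\Psi_j,\Phi\rangle$ satisfy $\dot z_j=z_{j+1}$ for $j<N$ under the linear flow. At $\vartheta_0$, the polynomials
$$\Phi(x;\lambda)=\sum_j\lambda^{j-1}\Phi_j(x),\qquad\Psi(x;\lambda)=\sum_j\lambda^{N-j}\Psi_j(x)$$
solve (4) and its adjoint modulo $\lambda^N$.

Let $\mathcal S_i$ be the algebra of real symmetric polynomials in $\lambda_1,\dots,\lambda_i$, modulo terms of total degree at least $N$. For a normal field $\nu$ and a vector $b\in\mathbb R^n$, put
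$$\Theta_i(x)=\big(b\cdot\Psi(x;\lambda_1+\dots+\lambda_i)\big)\prod_{j=1}^i\nu(x)\cdot\Phi(x;\lambda_j)\in\mathcal S_i.$$
The next lemma plays the role of the independence conditions in [8, 9].

**Lemma 12.** *The $N$-tuned family, an interval $I\subset\Omega$, the field $\nu$ and the vector $b$ can be chosen so that $\{\Theta_i(x):x\in I\}$ spans $\mathcal S_i$ for each $2\le i\le d$.*

*Proof.* **1. Choice of directions.** The function $\Phi_1$ is not tangent. Otherwise (6) would make it a multiple of the odd function $U_p'$. The function $\Psi_N$ is nonzero on a dense set. So there are $x_0\in\Omega$ and a smooth normal field $\nu$ on an interval $I\subset\Omega$ around $x_0$ such that $\nu\cdot\Phi_1(x_0)\neq0$ and $\Psi_N(x_0)\ne0$.

For generic $b$ we have $b\cdot\Psi_N(x_0)\ne0$ and
$$c(\Lambda):=\nu(x_0)\cdot\frac{\sinh\sqrt{\Lambda M}}{\sqrt{\Lambda M}}\,b=c(0)\exp\sum_{s\ge1}\gamma_s\Lambda^s,$$
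with $c(0)\neq0$ and $\gamma_1\cdots\gamma_{N-1}\ne0$. Indeed, each $\gamma_s$ is rational in $b$. By the product formula for $\sinh$, it is nonzero when $b$ is a coordinate vector not orthogonal to $\nu(x_0)$.

**2. One comb.** Take points $\xi_0<\dots<\xi_J$ near $x_0$, with gaps $h\rho_1,\dots,h\rho_J$. Add the gain $\kappa\,b\nu^T\sum_{j<J}\delta_{\xi_j}$ and its mirror image. We call this a *comb* of strength $\kappa$.

Hold the Cauchy data of $\Phi$ and $\Psi$ just to the left of $\xi_0$ fixed, with $\nu\cdot\Phi_1\neq0$ and $b\cdot\Psi_N\ne0$ there. Continue them to the right by the differential equations. We claim that, for suitable gaps, the elements $\Theta_i(\xi_j)$ span $\mathcal S_i$ for each $2\le i\le d$, for all but finitely many $\kappa$.

The jumps are $[\Phi']=-\kappa b(\nu\cdot\Phi)$ and $[\Psi']=-\kappa\nu(b\cdot\Psi)$. Let $C(x,\xi;\lambda)$ be the matrix solution of (4), without the comb, with Cauchy data $(0,I)$ at $\xi$. Then $\nu\cdot\Phi(\xi_j)$ is a polynomial of degree at most $j$ in $\kappa$. Its coefficient of $\kappa^j$ is
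$$(-1)^j\,\nu\cdot\Phi(\xi_0)\prod_{t=1}^j\nu(\xi_t)\cdot C(\xi_t,\xi_{t-1};\lambda)b.$$
Put $\lambda=\Lambda/h^2$. As $h\to0$ and $\xi_0\to x_0$, the $t$th factor divided by $h$ tends to $\rho_tc(\rho_t^2\Lambda)$, uniformly for $\vartheta$ near $\vartheta_0$. The factors for $b\cdot\Psi$ have the same limits, because $M$ is symmetric.

So $\Theta_i(\xi_j)$ has degree at most $(i+1)j$ in $\kappa$. The coefficient of that power is the unit $\Theta_i(\xi_0)$ times an element that does not depend on the Cauchy data. After rescaling the variables and normalising, this element tends to
$$\exp\sum_{s=1}^{N-1}\gamma_s\Big(\sum_{t\le j}\rho_t^{2s}\Big)(\mathsf p_s+\mathsf p_1^s),\qquad\mathsf p_s=\Lambda_1^s+\dots+\Lambda_i^s.\tag{B3}$$

Appending $N-1$ further gaps moves the vector $(\sum_t\rho_t^{2s})_{s<N}$ over a set with nonempty interior, by the Vandermonde determinant. A linear functional that annihilates (B3) on such a set annihilates all monomials in the elements $\mathsf p_s+\mathsf p_1^s$. These elements generate $\mathcal S_i$, so the functional is zero. We can therefore append gaps until the elements (B3) span $\mathcal S_i$, and do this for each $i$ in turn.

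For small $h$, a spanning determinant of the $\Theta_i(\xi_j)$ is then a polynomial in $\kappa$ with nonzero leading coefficient. This proves the claim.

**3. Several combs.** The Cauchy data of the actual Jordan chains vary with $\kappa$. To deal with this, place $(2n+1)N+1$ disjoint combs near $x_0$, with independent small strengths $\kappa_1,\kappa_2,\dots$, numbered from left to right. The perturbed family is $N$-tuned at a point $\vartheta(\kappa)$ depending smoothly on $\kappa$, and the chains can be chosen smooth in $\kappa$.

The map
$$\kappa\mapsto\big(\vartheta(\kappa),(\Phi_j(0))_j,(\Psi_j(0))_j\big)\in\mathbb R^{(2n+1)N}$$
has a domain of larger dimension than its target. By the constant rank theorem, applied near a point of maximal rank, it is constant along some nonconstant curve.

Consider the first comb whose strength varies along this curve. The chains are even, and the earlier strengths are constant, so the Cauchy data arriving at this comb are constant. By step 2, the spanning property holds at some point of the curve. Finally, smooth the point masses and use persistence. The chains change little in $H^1$, so the spanning property survives. ∎

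Let $g=(g_2,\dots,g_d)$ with $g_i\in C_c^\infty(I;\mathbb R^n)$, and extend $g_i$ and $\nu$ evenly. Define
$$Q_j(z)=\sum_{i=2}^d\int\Psi_j\cdot g_i\,\Big(\sum_tz_t\,\nu\cdot\Phi_t\Big)^idx.$$
At $\vartheta_0$, put
$$\mathcal Tg=\sum_j\mathcal D^{N-j}Q_j,\qquad\mathcal D=\sum_{j<N}z_{j+1}\partial_{z_j}.$$

Give $z_j$ the weight $j-1$. Polarise a homogeneous polynomial of degree $i$ in $z$, and evaluate it at the vectors $(1,\lambda_t,\dots,\lambda_t^{N-1})$ for $t=1,\dots,i$. This identifies such polynomials, modulo weight at least $N$, with $\mathcal S_i$. The derivation $\mathcal D$ becomes multiplication by $\lambda_1+\dots+\lambda_i$. For $g_i=\phi b$, the degree $i$ part of $\mathcal Tg$ becomes $2\int_I\phi\,\Theta_i\,dx$.

By Lemma 12, $\mathcal T$ therefore maps some finite-dimensional space of functions $g$ onto the polynomials with terms of degrees $2,\dots,d$, modulo weight at least $N$. We restrict $g$ to this space.

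### 3. Finishing the proof of Theorem 2

**The control.** In the tubular coordinates of Lemma 5, and with the same cutoff, take
$$K(U)=DB_\vartheta(s)\mathbf n+D\sum_{i=2}^d\delta^{1-i}g_i(s)\big(\nu(s)\cdot\mathbf n\big)^i.$$
Its linearisation at the pulse is that of the gain $B_\vartheta$; call the resulting operator $\mathcal L_\vartheta$. Let $\Psi_0$ be the odd adjoint null function with $\langle\Psi_0,U_p'\rangle=1$.

Near the translates of the pulse, write $U=(U_p+\delta\Phi)(x-\zeta(t),t)$ with $\langle\Psi_0,\Phi\rangle=0$. Then
$$\Phi_t=\mathcal L_\vartheta\Phi+\mathcal G(\Phi)+\frac{\dot\zeta}\delta\,(U_p'+\delta\Phi_x),\qquad\frac{\dot\zeta}\delta=-\frac{\langle\Psi_0,\mathcal G(\Phi)\rangle}{1+\delta\langle\Psi_0,\Phi_x\rangle}.\tag{B4}$$
On bounded subsets of $H^1$, with any fixed number of derivatives,
$$\mathcal G(\Phi)=D\sum_ig_i\,(\nu\cdot\Phi)^i+O(\delta).$$

**The invariant manifold.** Cut off the nonlinearity in (B4) outside a large fixed ball of $H^1$, preserving the reflection symmetry. It is then $O(|g|+\delta)$ as a smooth map from $H^1$ to $L^2$. On the complement of the translation mode, $\mathcal L_\vartheta$ has $N$ small eigenvalues, and the rest of its spectrum is uniformly stable.

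For small $g$, $\delta$ and $\vartheta-\vartheta_0$, the invariant manifold theorem [14, Chapter 6] gives a unique bounded invariant graph over the coordinates $z$. It attracts exponentially with asymptotic phase, and it is $O(|g|+\delta)$ with any fixed number of derivatives. By uniqueness and symmetry, it consists of even functions, on which $\dot\zeta=0$.

The flow on the graph is the linear flow plus $(Q_j(z))_j+O(|g|^2+\delta)$. Introduce the coordinates $Z_j=\partial_t^{j-1}z_1=z_j+O(|g|+\delta)$. The reduced equation becomes
$$\chi_\vartheta(\partial_t)z_1=(\mathcal T_\vartheta g)(Z)+O(|g|^2+\delta).\tag{B5}$$
Here $\mathcal T_\vartheta g$ is a polynomial with terms of degrees $2,\dots,d$. It is linear in $g$ and continuous in $\vartheta$, and $\mathcal T_{\vartheta_0}=\mathcal T$. So, modulo weight at least $N$, the map $\mathcal T_\vartheta$ has a uniformly bounded right inverse near $\vartheta_0$.

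**Scaling.** For small $\sigma>0$, choose $\delta=\sigma^{2N}$, and choose $\vartheta$ and $g$ so that
$$\chi_\vartheta(\lambda)=\lambda^k(\lambda+\sigma\omega)^{N-k},\qquad\mathcal T_\vartheta g\equiv\sigma^N\omega^{N-k}P\big(Z_1,Z_2/\sigma,\dots,Z_k/\sigma^{k-1}\big),$$
the latter modulo weight at least $N$. Then $|g|=O(\sigma^{N-d(k-1)})$.

Put $z_1(t)=y(\sigma t)$, so that $Z_j=\sigma^{j-1}y^{(j-1)}$, and divide (B5) by $\sigma^N\omega^{N-k}$. The monomials of weight at least $N$ contribute $O(|g|)$. The remainder contributes $O(\sigma^{N-2d(k-1)})$. By (B2), both tend to zero in $C^L$ on bounded sets, so the reduced equation converges to (B1).

For small $\sigma$, Lemma 11 and Fenichel's theorem give $\iota$ and $\tilde X$ with properties 1 and 2. A solution starting near $\iota(\mathcal M)$ converges exponentially to a nearby solution on the graph, and hence to the invariant copy of $\mathcal M$. It stays where the cutoff is inactive. Since $\dot\zeta$ vanishes on even functions, it decays exponentially, and $\zeta$ converges. This proves property 3.

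Finally, fix $\sigma$. A change of $F+K$ that vanishes at $0$, and is small with sufficiently many derivatives, adds an arbitrarily small reflection-symmetric term to $\mathcal G$. The same argument therefore applies to the changed system. ∎

## References

1. A. Doelman, R. A. Gardner and T. J. Kaper, "Large stable pulse solutions in reaction-diffusion equations," Indiana Univ. Math. J. **50** (2001).
2. A. Doelman and F. Veerman, "An explicit theory for pulses in two component, singularly perturbed, reaction-diffusion equations," J. Dynam. Differential Equations **27** (2015).
3. K. Pyragas, "Continuous control of chaos by self-controlling feedback," Phys. Lett. A **170** (1992).
4. F. Veerman and I. Schneider, "Controlling pulse stability in singularly perturbed reaction-diffusion systems," arXiv:2304.03342.
5. S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," IEEE Trans. Automat. Control **18** (1973).
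6. Y. N. Kyrychko, K. B. Blyuss, S. J. Hogan and E. Schöll, "Control of spatiotemporal patterns in the Gray–Scott model," arXiv:1201.6151.
7. A. Patel and M. Biswas, "Finite-dimensional internal stabilization of steady states of the Gray–Scott system," arXiv:2611.29261.
8. B. Fiedler and P. Poláčik, "Complicated dynamics of scalar reaction diffusion equations with a nonlocal term," Proc. Roy. Soc. Edinburgh A **115** (1990).
9. E. N. Dancer and P. Poláčik, "Realization of vector fields and dynamics of spatially homogeneous parabolic equations," Mem. Amer. Math. Soc. **140** (1999).
10. S. Vakulenko, "Complex attractors and patterns in reaction-diffusion systems," J. Dynam. Differential Equations **30** (2018).
11. F. Veerman and A. Doelman, "Pulses in a Gierer–Meinhardt equation with a slow nonlinearity," SIAM J. Appl. Dyn. Syst. **12** (2013).
12. D. Turaev and S. Zelik, "Analytical proof of space-time chaos in Ginzburg–Landau equations," Discrete Contin. Dyn. Syst. **28** (2010).
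13. M. Chirilus-Bruckner, P. van Heijster and J. D. M. Rademacher, "Chaotic motion and singularity structures of front solutions in multi-component FitzHugh–Nagumo-type systems," arXiv:2406.04458.
14. D. Henry, *Geometric Theory of Semilinear Parabolic Equations* (Springer, 1981).
15. K. Pyragas, "Control of chaos via an unstable delayed feedback controller," Phys. Rev. Lett. **86** (2001).
16. I. C. Gohberg and E. I. Sigal, "An operator generalization of the logarithmic residue theorem and the theorem of Rouché," Math. USSR Sb. **13** (1971).
17. M. Vidyasagar, *Control System Synthesis: A Factorization Approach* (MIT Press, 1985).
18. B. D. Wick, "A note about stabilization in $A_{\mathbb R}(\mathbb D)$," arXiv:math/0702003.
19. N. Fenichel, "Persistence and smoothness of invariant manifolds for flows," Indiana Univ. Math. J. **21** (1971); "Geometric singular perturbation theory for ordinary differential equations," J. Differential Equations **31** (1979).
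20. F. Takens, "Detecting strange attractors in turbulence," Lecture Notes in Math. **898** (Springer, 1981).
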